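# PAST THE FLOOR: WHY LEARNED REFERENCES COLLAPSE IN BURES–WASSERSTEIN REGRESSION, AND WHAT THEY BECOME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear regression on optimal transport features of Gaussian inputs depends on a reference covariance, which can be learned from the responses. In reported applications, the learned reference runs into the numerical floor on its eigenvalues. We ask whether an optimal reference exists, and what replaces it when it does not. For every compactly supported input density in dimension $d\ge2$, an open set of signals has no optimal reference. The optimum is instead a regression on a block Cholesky factor. Capping the condition number at $\kappa$ costs $O(\kappa^{-1/(2d-2)})$ in risk, and each rate $\kappa^{-1/(2k)}$, $1\le k<d$, is exact on an open set of signals. For concentrated isotropic inputs and increasing, sufficiently concave signals, a random ordering of the reference's eigenvectors gives a Cholesky model with smaller expected risk. Gaussian entropy marks the sharp threshold among signals with its gradient. Finally, references and their limits exhaust all continuous transport representations of Gaussians with the same number of features, even if the transport maps may be nonlinear and nonoptimal.

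## 1 INTRODUCTION

Linearized optimal transport represents a distribution by its transport map from a common reference (Wang et al., 2013). The reference can be adapted to the task (Mialon et al., 2021; Khurana et al., 2023). For Gaussian inputs, Anonymous (2026) quantifies the bias that a wrong reference causes in Bures–Wasserstein (BW) regression and learns the reference covariance by minimizing prediction residuals.

The guarantees in that work require a compact class of references and iterates that stay above an eigenvalue floor. Its experiments reach the floor. With the floor at $10^{-6}$, the smallest learned eigenvalue is $1.15\times10^{-6}$ on NHANES and about $1.00\times10^{-6}$ on the gas-sensor task (its Appendices E.3 and G.3). This suggests a question. *Is there an optimal reference at all, and if not, what model is being approached?*

The candidate limits are classical. Optimal maps for increasingly anisotropic costs converge to triangular maps (Carlier et al., 2010), which have Cholesky formulas for Gaussians (Muzellec & Cuturi, 2019; Baptista et al., 2024). Those results follow a prescribed degeneration. Here the responses choose the reference, so we must determine when they drive it to a limit and what is lost by stopping early. Further connections are discussed in Appendix E.

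Our contributions are:

- We show that nonexistence of an optimal reference is stable under changes of the signal and under sampling. Every block pattern occurs, and we find the exact asymptotic cost of a condition-number cap (Theorem 1).
- We give a dimension-free concavity criterion for collapse, proved by randomized rounding (Theorem 2). For entropy, near-optimal prediction requires a condition number exponential in $d$ (Corollary 1).
- We prove that references and their limits are the only continuous transport representations of Gaussians with the minimal number of features (Theorem 3).

## 2 PROBLEM SETUP

Fix $d\ge2$ and put $q=d(d+1)/2$. Let $\mathrm{Sym}$ and $\mathrm{Sym}_{++}$ denote the symmetric and positive definite $d\times d$ matrices, with the Frobenius inner product. The optimal map from $\mathcal N(0,S)$ to $\mathcal N(0,\Sigma)$ has matrix

$$A_S(\Sigma)=S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2},$$

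the unique positive definite solution of $ASA=\Sigma$. Let $\mathcal H_S$ be the span of the constant function and the entries of $A_S$. Means only add features that do not depend on $S$, so we take them to be zero until Section 3.4.

A *design* is a law $P$ for $\Sigma$ with a Lebesgue density and compact support in $\mathrm{Sym}_{++}$. The response is $Y=f(\Sigma)+\epsilon$, where $\mathbb E(\epsilon\mid\Sigma)=0$ and $\mathbb E\epsilon^2=\sigma^2<\infty$. The signal $f\in L^2(P)$ need not belong to any $\mathcal H_S$. With $\Pi_S$ the orthogonal projection onto $\mathcal H_S$, the profiled risk is

$$\mathcal R(S)=\sigma^2+\mathcal B(S),\qquad \mathcal B(S)=\|(I-\Pi_S)f\|^2_{L^2(P)}.$$

Its empirical version $\widehat{\mathcal R}_n$ is the mean squared least-squares residual on $n$ independent observations.

Rescaling $S$ does not change $\mathcal H_S$. Once the largest eigenvalue is normalized to one, an eigenvalue floor $1/\kappa$ is therefore a cap on the condition number. Its cost is

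$$\Delta(\kappa)=\min_{\operatorname{cond}(S)\le\kappa}\mathcal R(S)-\inf_{S\succ0}\mathcal R(S).$$

## 3 METHODOLOGY

### 3.1 Completing the reference family

Write $S=Q\operatorname{diag}(s_1^2,\dots,s_d^2)Q^\top$ with $s_1\ge\dots\ge s_d>0$, and put $\tau_i=s_{i+1}/s_i$. Then $\operatorname{cond}(S)=\prod_i\tau_i^{-2}$. We complete the family by allowing these ratios to vanish. For

$$\theta=(Q,\tau)\in\Theta:=O(d)\times[0,1]^{d-1},\qquad \tau_{ij}=\tau_i\cdots\tau_{j-1}\quad(i<j),$$

define the $q$-dimensional matrix space

$$V_\theta=\{QKQ^\top:\ K_{ij}=\tau_{ij}K_{ji}\text{ for all }i<j\}.$$

**Proposition 1 (Completed references).** *For every $\theta\in\Theta$ and $\Sigma\succ0$, exactly one $L_\theta(\Sigma)\in V_\theta$ has positive eigenvalues and satisfies $LL^\top=\Sigma$. It is real analytic in $(\theta,\Sigma)$, including on the faces of $\Theta$. If all $\tau_i>0$, then $L_\theta(\Sigma)=A_S(\Sigma)S^{1/2}$.*

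*Define $\mathcal H_\theta$, $\Pi_\theta$ and the risks using the entries of $L_\theta$. For every design, $\{\Pi_\theta:\theta\in\Theta\}$ is the operator-norm closure of $\{\Pi_S:S\succ0\}$. The risk is smooth on $\Theta$, its minimum equals $\inf_S\mathcal R(S)$, and $\widehat{\mathcal R}_n\to\mathcal R$ in $C^1(\Theta)$ almost surely.*

We say that $\theta$ has a *cut* at $i$ if $\tau_i=0$. In the basis $Q$, the factor $L_\theta$ is block lower triangular, with blocks separated by the cuts. Choosing all $\tau_i=1$ gives $\Sigma^{1/2}$. Choosing $\tau=0$ gives a *Cholesky model*,

$$L_{Q,0}(\Sigma)=Q\operatorname{chol}(Q^\top\Sigma Q)Q^\top.$$

Thus a degenerating reference loses no features. The limiting features are computed by block elimination (Appendix A).

### 3.2 Reference collapse and the cost of a floor

Let $J\subseteq\{1,\dots,d-1\}$ be nonempty. A risk function *collapses along $J$* if, at each of its global minimizers in $\Theta$,

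$$\tau_i=0\ \text{ and }\ \partial_{\tau_i}\mathcal R>0\quad(i\in J),\qquad \tau_i>0\quad(i\notin J).$$

In that case no positive definite reference is optimal.

**Theorem 1 (Stable collapse and its exact cost).** *Fix any design.*

*(a) For every signal, $\Delta(\kappa)=O(\kappa^{-1/(2d-2)})$.*

*(b) For every nonempty $J$, the signals whose risk collapses along $J$ form a nonempty open subset of $L^2(P)$. For each such signal, almost surely, $\widehat{\mathcal R}_n$ collapses along $J$ for all large $n$.*

*(c) If $\mathcal R$ collapses along $J$ and $k=|J|$, then*

$$\lim_{\kappa\to\infty}\kappa^{1/(2k)}\Delta(\kappa)
=k\min_{\theta\in\arg\min\mathcal R}\left(\frac{\prod_{i\in J}\partial_{\tau_i}\mathcal R(\theta)}{\prod_{i\notin J}\tau_i}\right)^{1/k}>0.\tag{1}$$

The exponent in (a) is therefore sharp for every design. The risk is linear in each small ratio to first order, whereas the cap bounds their product from below. Under full collapse in dimension six, halving the cost asymptotically requires multiplying $\kappa$ by $1024$.

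The signals constructed in Appendix B can be taken arbitrarily close to ones that are exactly linear at some reference. An arbitrarily small misspecification can thus remove the optimum.

### 3.3 Which signals cause collapse

Let $\Lambda_\theta:\mathrm{Sym}\to V_\theta$ be the inverse of $K\mapsto K+K^\top$. In the basis $Q$,

$$(\Lambda_\theta X)_{ij}=w_{ij}X_{ij},\qquad w_{ii}=\tfrac12,\qquad w_{ij}=1-w_{ji}=\frac{\tau_{ij}}{1+\tau_{ij}}\quad(i<j).\tag{2}$$

For a positive definite reference, $w_{ij}=s_j/(s_i+s_j)$. These are the pairwise comparison probabilities of the ranking model of Luce (1959) and Plackett (1975). For a Cholesky model they are indicators of a fixed ranking. This motivates the following procedure.

**Algorithm 1** Rounding a reference to a Cholesky model

1. Given $\theta=(Q,\tau)$, divide the columns of $Q$ into blocks at the cuts. Keep the blocks in order.
2. Within each block, draw the columns without replacement, with probabilities proportional to weights whose successive ratios are the $\tau_i$.
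3. Return $\widetilde\theta=(\widetilde Q,0)$, where $\widetilde Q$ has the reordered columns, and refit the regression.

Column $j$ precedes column $i$ with probability $w_{ij}$, so $\mathbb E\Lambda_{\widetilde\theta}=\Lambda_\theta$. The variance of that comparison is

$$v_{ij}=w_{ij}w_{ji}=\tau_{ij}/(1+\tau_{ij})^2.$$

Consider the concentrated designs $\Sigma=I+rU$. Assume that $U\in\mathrm{Sym}$ is bounded, has a density, and has the same moments up to order four as a standard Gaussian element of $\mathrm{Sym}$. For example, take independent orthonormal coordinates with a compactly supported symmetric density, variance one and fourth moment three. Write $\mathcal B_r$ for the corresponding bias. Let $f$ be smooth near $I$, with

$$f(I+X)=f(I)+\langle B,X\rangle-\tfrac12\langle X,HX\rangle+O(\|X\|^3).$$

Here $H$ is a self-adjoint operator on $\mathrm{Sym}$. For $\log\det\Sigma$, which is Gaussian entropy up to an affine change, $B=I$ and $H=\mathrm{Id}$.

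**Theorem 2 (Concavity threshold).**

*(a) Suppose $0\prec\beta_-I\preceq B\preceq\beta_+I$, $H\succeq\gamma\,\mathrm{Id}$, and*

$$\eta:=2\gamma\beta_--\beta_-^2-\beta_+^2>0.$$

*There is a constant $C$ such that, for all small $r>0$ and every $\theta\in\Theta$,*

$$\mathcal B_r(\theta)-\mathbb E\,\mathcal B_r(\widetilde\theta)\ge(\eta-Cr)\,r^4\sum_{i<j}v_{ij}.\tag{3}$$

*For small $r$, the risk therefore collapses along $\{1,\dots,d-1\}$, and every optimum is a Cholesky model.*

*(b) If $B=I$ and $H\prec\mathrm{Id}$, then for all small $r>0$ every optimum is a positive definite reference.*

When $B=I$, part (a) applies to every $H\succ\mathrm{Id}$, so the two cases meet at entropy. The mechanism is that a fitted model's second-order term is quadratic in $\Lambda_\theta$. Rounding preserves the mean of $\Lambda_\theta$ and therefore increases the average concavity of an increasing predictor. For a sufficiently concave signal, this gain exceeds the variance introduced by rounding (Appendix C).

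### 3.4 No other representation has the same size

The completion adds models that reference learning cannot attain. One may ask whether still others arise from non-Gaussian references or from nonoptimal transport maps.

Let $\mathcal G_d$ be the nondegenerate Gaussians, now with arbitrary means. A *transport representation* consists of a probability space with measure $\rho$ and a continuous map

$$\mathcal G_d\ni\mu\longmapsto T_\mu\in L^2(\rho;\mathbb R^d),\qquad (T_\mu)_\#\rho=\mu.$$

Its linear predictors form the space $\mathcal H_T$ of functions $\mu\mapsto\alpha+\langle u,T_\mu\rangle_{L^2(\rho)}$, with $\alpha\in\mathbb R$ and $u\in L^2(\rho;\mathbb R^d)$.

**Theorem 3 (Classification of minimal representations).** *Every transport representation has $\dim\mathcal H_T\ge1+d+q$. Equality holds if and only if there are $\theta\in\Theta$ and a standard Gaussian vector $\xi$ such that*

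$$T_{\mathcal N(m,\Sigma)}=m+L_\theta(\Sigma)\xi\qquad\text{for all }m,\Sigma.$$

The hypotheses involve no cost function, convexity, equivariance or linearity of the maps. Continuity and the number of features alone recover BW regression and its limits.

The main step is topological. We show that the matrix space underlying a minimal representation contains a rank-one projection onto every line. Otherwise, a nonempty real-analytic subset of $\mathbb R^d$ would have an acyclic complement, which is impossible. An algebraic theorem of de Seguins Pazzis (2013) then identifies the space (Appendix D).

**Remark 1 (The theorem is global and needs continuity).** Every $q$-dimensional matrix space containing $I$ and no nonzero skew matrix factors all $\Sigma$ near $I$, by the inverse function theorem. These spaces form a family of dimension $(q-1)\binom d2$, whereas $\dim\Theta=q-1$.

For a discontinuous example, take $d=3$ and require the three columns of $L$ to lie in $\mathbb R^3$, $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(e_3)$. This six-dimensional space factors every $\Sigma$: choose $\Sigma^{-1}$-orthonormal columns, starting with the last. No such choice is continuous at $I$. Indeed, if $\Sigma^{-1}=I+t(e_3u^\top+ue_3^\top)$ with $u\perp e_3$ and $t\ne0$, the second column must be orthogonal to $u$.

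## 4 EXACT EXAMPLES

Take the designs of Section 3.3 and $f(\Sigma)=a^{-1}\operatorname{tr}\Sigma^a$, with $f=\log\det$ at $a=0$. Then $B=I$ and $H=(1-a)\mathrm{Id}$. Appendix C gives

$$\mathcal C(\theta):=\lim_{r\to0}r^{-4}\mathcal B_r(\theta)=\frac d2\Big(\frac12-a\Big)^2+\frac12\sum_{i<j}(2v_{ij}-a)^2.\tag{4}$$

**Table 1:** Exact leading bias coefficients. The identity reference is the limit of the BW barycenter as $r\to0$.

| Signal | Identity reference | Any Cholesky model | Optimal reference for small $r$ |
|---|---|---|---|
| $\operatorname{tr}\Sigma$ | $d(d+1)/16$ | $d(2d-1)/8$ | exists |
| $2\operatorname{tr}\Sigma^{1/2}$ | $0$ | $d(d-1)/16$ | exists |
| $\log\det\Sigma$ | $d(d+1)/16$ | $d/8$ | threshold case |
| $-\operatorname{tr}\Sigma^{-1}$ | $9d(d+1)/16$ | $d(2d+7)/8$ | does not exist |

For entropy, a Cholesky model improves on the barycenter by a factor $(d+1)/2$. Positive definite references recover this gain very slowly.

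**Corollary 1 (Entropy needs exponential conditioning).** *For $f=\log\det$ and $\ell=\frac12\log\kappa$,*

$$\frac1{32}\Big(d+\frac{d^2}{1+\ell}\Big)\le\min_{\operatorname{cond}(S)\le\kappa}\mathcal C(S)\le\frac d8+\frac{2d^2}{1+\ell}.$$

*In particular, a coefficient within a factor $c$ of the optimum $d/8$ requires $\log\kappa\ge d/(2c)-2$.*

## 5 CONCLUSION AND LIMITATIONS

Reference learning need not have a solution among positive definite matrices. It always has one after block Cholesky models are added, and no further continuous transport representation has the same size. An eigenvalue floor is thus a statistical constraint, with asymptotic cost given by Equation 1.

The risk results assume exactly observed covariances. Theorem 2 also assumes concentrated isotropic inputs, and its admissible radius may depend on $d$. We have not rerun the cited applications and do not claim that their boundary terminations are global optima. We also give no efficient global optimizer over $\Theta$.

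## REPRODUCIBILITY STATEMENT

All results are proved in the appendix, and Table 1 consists of evaluations of Equation 4. The two specialized external theorems that we use are stated in Appendix D.

## A PROOF OF PROPOSITION 1

Write $\pi(M)=MM^\top$. Since $\pi$ is quadratic,

$$\pi(M+tK)-\pi(M-tK)=2t\,d\pi_M(K).\tag{5}$$

Hence, if $\pi$ is injective on an open subset of a linear matrix space, its derivative along that space is injective there.

**Factorization.** Work in the basis $Q$. For each block $b$, let $D_b$ be the positive diagonal matrix with first entry one and successive ratios $\tau_i$. Then $V_\theta$ consists of the block lower triangular matrices whose diagonal blocks are $A_bD_b$, with $A_b$ symmetric. Such a block is similar to $D_b^{1/2}A_bD_b^{1/2}$. Its eigenvalues are therefore real, and they are positive exactly when $A_b\succ0$.

The first block of $LL^\top=\Sigma$ reads $A_1D_1^2A_1=\Sigma_{11}$. This forces

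$$L_{11}=A_{D_1^2}(\Sigma_{11})D_1,\qquad L_{>1,1}=\Sigma_{>1,1}L_{11}^{-\top}.$$

The remaining blocks factor the positive definite Schur complement. Induction gives existence and uniqueness. With one block, the formula is $A_S(\Sigma)S^{1/2}$.

**Analyticity.** The matrices with positive eigenvalues form an open subset of $V_\theta$, on which $\pi$ is injective. By Equation 5, the analytic implicit function theorem applies to $\pi(\Lambda_\theta X)=\Sigma$. This includes the faces of $\Theta$, because Equation 2 is analytic there. For nearby parameters in $\Theta$, the local solution has real eigenvalues close to the original positive ones. It therefore equals $L_\theta$.

**A normalized basis.** Put $\Phi_\theta=L_\theta+L_\theta^\top-2I$, so that $L_\theta=I+\Lambda_\theta\Phi_\theta$. Expanding $L_\theta L_\theta^\top$ gives

$$\Phi_\theta(I+X)=X-(\Lambda_\theta X)(\Lambda_\theta X)^\top+O(\|X\|^3).\tag{6}$$

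Thus $1$ and the $q$ coordinates of $\Phi_\theta$ form a basis of $\mathcal H_\theta$. An element of $\mathcal H_\theta$ is determined by its value and gradient at $I$.

An analytic function that vanishes $P$-almost everywhere vanishes on all of $\mathrm{Sym}_{++}$. The Gram matrix $G_\theta$ of this basis is therefore positive definite, uniformly on the compact set $\Theta$. Consequently $\Pi_\theta$ is smooth in operator norm, and $f\mapsto\mathcal R$ is continuous from $L^2(P)$ to $C^1(\Theta)$. Parameters without cuts are dense, which proves the closure and minimum statements.

Finally, $\mathcal R=\mathbb EY^2-c_\theta^\top G_\theta^{-1}c_\theta$, where $c_\theta$ is the vector of moments of $Y$ against the basis. The basis and its $\theta$-derivatives are continuous and bounded on $\Theta\times\operatorname{supp}P$. The uniform strong law gives $C^1$ convergence of the empirical moments, and hence of $\widehat{\mathcal R}_n$. ∎

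For later use, define an operator on $\mathrm{Sym}$ by

$$N_{\theta,B}=\Lambda_\theta^*B\Lambda_\theta,\qquad N_\theta=N_{\theta,I},$$

where $B$ acts by left multiplication. Use the orthonormal basis $E_{ii}=e_ie_i^\top$, $E_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$, conjugated by $Q$. By Equation 2,

$$N_\theta E_{ii}=\tfrac14E_{ii},\qquad N_\theta E_{ij}=(\tfrac12-v_{ij})E_{ij},\qquad \|\Lambda_\theta\|_{\rm op}^2\le\tfrac12.\tag{7}$$

## B PROOF OF THEOREM 1

### B.1 The cost of a cap

Take a minimizer $(Q,\tau)$ and replace each $\tau_i$ by $\max\{\tau_i,\kappa^{-1/(2d-2)}\}$. The new reference has condition number at most $\kappa$. Since $\mathcal R$ is Lipschitz, (a) follows.

For (c), fix a minimizer $\theta^*$. Put $c_i=\partial_{\tau_i}\mathcal R(\theta^*)$ and

$$g(\theta^*)=\Big(\prod_{i\in J}c_i\Big/\prod_{i\notin J}\tau_i^*\Big)^{1/k}.$$

Set $\tau_i=\kappa^{-1/(2k)}g(\theta^*)/c_i$ for $i\in J$, leaving the other coordinates unchanged. For large $\kappa$ this is a reference with condition number $\kappa$. Its excess risk is $(k\,g(\theta^*)+o(1))\kappa^{-1/(2k)}$, which gives the upper bound.

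Conversely, let $\theta_\kappa$ be optimal under the cap. By (a) and compactness, every sequence $\kappa\to\infty$ has a subsequence along which $\theta_\kappa$ converges to a minimizer $\theta^*$. Setting the $J$-coordinates of $\theta_\kappa$ to zero gives a point with risk at least $\min\mathcal R$. The mean value theorem and the arithmetic–geometric mean inequality now give

$$\Delta(\kappa)\ge\sum_{i\in J}(c_i+o(1))\tau_{\kappa,i}\ge(k\,g(\theta^*)+o(1))\kappa^{-1/(2k)},$$

where we used $\prod_i\tau_{\kappa,i}\ge\kappa^{-1/2}$. This proves (c).

### B.2 Stability

Suppose $\mathcal R$ collapses along $J$. On some neighborhood of its compact set of minimizers, $\partial_{\tau_i}\mathcal R$ for $i\in J$ and $\tau_i$ for $i\notin J$ have positive lower bounds. Outside this neighborhood, $\mathcal R$ exceeds its minimum by a fixed amount.

A sufficiently small $C^1$ perturbation therefore has all its minimizers in the neighborhood. Its $J$-derivatives there are positive, which forces $\tau_i=0$ for $i\in J$ at each minimizer. Appendix A now gives openness in $f$ and the empirical statement. It remains to construct one signal for each $J$.

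### B.3 A signal with prescribed cuts

Let $\theta_0=(I,\tau^0)$, with $\tau_i^0=0$ on $J$ and $\tau_i^0=1/2$ elsewhere. Put $h_\theta=\operatorname{tr}\Phi_\theta$ and $h_0=h_{\theta_0}$. Equation 6 gives

$$h_\theta(I+X)=\operatorname{tr}X-\langle X,N_\theta X\rangle+O(\|X\|^3).$$

Changing the signs of columns of $Q$ leaves $V_\theta$ unchanged. We call the resulting parameters sign copies.

**Step 1: $h_0\in\mathcal H_\theta$ only at sign copies of $\theta_0$.** Suppose $h_0\in\mathcal H_\theta$. Comparing values and gradients at $I$ gives $h_0=h_\theta$, so $N_\theta=N_{\theta_0}$. By Equation 7, the $1/4$-eigenspace of $N_{\theta_0}$ is exactly the space of diagonal matrices. It contains each $Qe_ie_i^\top Q^\top$, so $Q$ is a signed permutation.

Thus, in the standard basis, $\Lambda_\theta$ multiplies entries by weights $w_{ij}=1-w_{ji}\in[0,1]$. Fix $i<j$ and write $w=w_{ij}$. Let $\Sigma$ be the identity outside the $\{i,j\}$ block. By uniqueness, so is $L_\theta(\Sigma)$. Write the two blocks as

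$$\begin{pmatrix}\alpha^2&t\\t&\beta^2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}a&wz\\(1-w)z&c\end{pmatrix},\qquad\alpha,\beta>0.$$

Solving $LL^\top=\Sigma$ for small $t$ yields

$$a+c=\alpha+\beta-\frac{t^2}{2\alpha\beta}\cdot\frac{(1-w)^2\alpha+w^2\beta}{\{(1-w)\alpha+w\beta\}^2}+o(t^2).$$

The last fraction is a nonzero rational function of degree $-1$, with its pole on the line $(1-w)\alpha+w\beta=0$. It therefore determines $w$. Hence $\Lambda_\theta=\Lambda_{\theta_0}$. Since then $w_{ij}<1/2$ for all $i<j$, the permutation is the identity and $\tau=\tau^0$.

**Step 2: the residual has injective derivative.** Use local coordinates $z=(\omega,\tau-\tau^0)$, where $Q=e^\omega$ and $\omega$ is skew. We claim that the functions

$$\psi_l=(I-\Pi_{\theta_0})\,\partial_{z_l}h_z\big|_{z=0}$$

are linearly independent.

Suppose the derivative of $h_z$ in a direction $(\omega,\dot\tau)$ belongs to $\mathcal H_{\theta_0}$. It has zero value and gradient at $I$, so it vanishes. Its quadratic term gives

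$$[\operatorname{ad}_\omega,N_{\theta_0}]+\dot N=0.$$

Here $\operatorname{ad}_\omega X=\omega X-X\omega$, and $\dot N$ is the derivative in the direction $\dot\tau$. In the basis of Equation 7, $\dot N$ is diagonal and the commutator has zero diagonal. Both terms must vanish.

The derivative of $t/(1+t)^2$ is positive on $[0,1)$, so $\dot N E_{i,i+1}=0$ gives $\dot\tau_i=0$. Also, $\operatorname{ad}_\omega$ preserves the $1/4$-eigenspace. For diagonal $X$, the matrix $\omega X-X\omega$ is thus diagonal with zero diagonal. This forces $\omega=0$ and proves the claim.

**Step 3: perturbing the signal outward.** We have

$$e(z):=(I-\Pi_z)h_0=(I-\Pi_z)(h_0-h_z)=-\sum_lz_l\psi_l+O(|z|^2).$$

By Step 2, we can choose $u\in\operatorname{span}\{\psi_l\}$ with $\langle u,\psi_l\rangle=-1$ for the coordinates $\tau_i$, $i\in J$, and $\langle u,\psi_l\rangle=0$ for the others. Since $\Pi_{\theta_0}u=0$, we have $\|\Pi_zu\|=O(|z|)$.

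For $f=h_0+\delta u$ with $0<\delta\le1$,

$$\begin{aligned}\mathcal B(z)-\mathcal B(0)&=\|e(z)\|^2+2\delta\langle e(z),u\rangle-\delta^2\|\Pi_zu\|^2\\&\ge2\delta\sum_{i\in J}\tau_i+(c-C\delta)|z|^2.\end{aligned}$$

The constants $c,C>0$ and the neighborhood on which this holds do not depend on $\delta$. Outside this neighborhood and its sign copies, Step 1 and compactness bound $\|(I-\Pi_\theta)h_0\|$ away from zero. Meanwhile $\mathcal B(0)=\delta^2\|u\|^2$.

For small $\delta$, the global minimizers are therefore the sign copies of $\theta_0$, with $\partial_{\tau_i}\mathcal B=2\delta$ for $i\in J$. The risk collapses along $J$. ∎

## C PROOFS OF THE CONCAVITY RESULTS

### C.1 An expansion valid on the whole completion

As in Anonymous (2026, Appendix F), we normalize the features before letting $r\to0$. By Equation 6, the functions

$$r^{-1}\Phi_\theta(I+rU),\qquad r^{-2}\{f(I+rU)-f(I)-\langle B,\Phi_\theta(I+rU)\rangle\}$$

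extend smoothly to $r=0$. Their values there are $U$ and $-\frac12\langle U,(H-2N_{\theta,B})U\rangle$. The quantity $r^{-4}\mathcal B_r(\theta)$ is the squared residual of the second function after regression on the first and a constant. The Gram matrix at $r=0$ is the identity, so this quantity is smooth in $(r,\theta)$ near $\{0\}\times\Theta$.

For self-adjoint $A$, the moment assumptions make $\langle U,AU\rangle$ uncorrelated with $U$, with variance $2\|A\|_{\rm HS}^2$. Therefore

$$r^{-4}\mathcal B_r=\mathcal C+O(r)\ \text{ in }C^1(\Theta),\qquad \mathcal C(\theta)=2\|\tfrac12H-N_{\theta,B}\|_{\rm HS}^2.\tag{8}$$

Equations 7 and 8 give Equation 4.

### C.2 Proof of Theorem 2

Fix $\theta$, and put $\Omega=\Lambda_{\widetilde\theta}-\Lambda_\theta$ and $\nu=\sum_{i<j}v_{ij}$. Within a block, Algorithm 1 sorts independent exponential variables whose rates are the weights. This verifies the comparison probabilities and gives

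$$\mathbb E\Omega=0,\qquad \mathbb E\|\Omega\|_{\rm HS}^2=\nu.$$

It follows that

$$\bar N:=\mathbb EN_{\widetilde\theta,B}=N_{\theta,B}+G,\qquad G=\mathbb E\,\Omega^*B\Omega\succeq0,\qquad \operatorname{tr}G\ge\beta_-\nu.$$

Expanding squares in Equation 8 gives

$$\tfrac12\{\mathcal C(\theta)-\mathbb E\mathcal C(\widetilde\theta)\}=\langle H-2\bar N,G\rangle_{\rm HS}+\|G\|_{\rm HS}^2-\mathbb E\|N_{\widetilde\theta,B}-\bar N\|_{\rm HS}^2.\tag{9}$$

Equation 7 gives $2\bar N\preceq\beta_+\mathrm{Id}$, and $\eta>0$ implies $\gamma>\beta_+$. The first term on the right is thus at least $(\gamma-\beta_+)\beta_-\nu$.

By Equation 7, $N_{\widetilde\theta,I}$ is the same for every ordering of the columns of $Q$. The variance in Equation 9 is therefore unchanged if $B$ is replaced by $B_0=B-\frac12(\beta_++\beta_-)I$. Moreover,

$$N_{\widetilde\theta,B_0}-N_{\theta,B_0}=\Lambda_{\widetilde\theta}^*B_0\Omega+\Omega^*B_0\Lambda_\theta$$

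has Hilbert–Schmidt norm at most $\sqrt2\|B_0\|_{\rm op}\|\Omega\|_{\rm HS}$. The variance is consequently at most $\frac12(\beta_+-\beta_-)^2\nu$. Substitution yields

$$\mathcal C(\theta)-\mathbb E\mathcal C(\widetilde\theta)\ge\{2(\gamma-\beta_+)\beta_--(\beta_+-\beta_-)^2\}\nu=\eta\nu.$$

Now let $\varepsilon_r=r^{-4}\mathcal B_r-\mathcal C$. The rounding changes the order only if it reverses some pair $(i,i+1)$. Hence $\widetilde\theta\ne(Q,0)$ with probability at most $\sum_i\tau_i\le4\nu$. By Equation 8, both $\varepsilon_r(\theta)$ and $\mathbb E\varepsilon_r(\widetilde\theta)$ are within $O(r\nu)$ of $\varepsilon_r(Q,0)$. This proves Equation 3.

For small $r$, it follows that $\mathcal B_r(\theta)\ge\min\mathcal B_r+\frac18\eta r^4\sum_i\tau_i$. Every minimizer therefore has $\tau=0$ and positive $\tau$-derivatives. This proves (a).

For (b), take $B=I$ and a parameter with $\tau_k=0$. Only $v_{ij}$ with $i\le k<j$ depend on $\tau_k$. These vanish at the given parameter and have nonnegative derivatives, with $\partial_{\tau_k}v_{k,k+1}=1$. Hence

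$$\partial_{\tau_k}\mathcal C=2\sum_{i\le k<j}(\langle E_{ij},HE_{ij}\rangle-1)\,\partial_{\tau_k}v_{ij}\le2(\lambda_{\max}(H)-1)<0.$$

By Equation 8, $\partial_{\tau_k}\mathcal B_r$ is negative on the whole face $\tau_k=0$ for small $r$. No minimizer has a cut. ∎

### C.3 Proof of Corollary 1

Here $\mathcal C=d/8+2\sum_{i<j}v_{ij}^2$. Under the cap, the numbers $\log s_i$ lie in an interval of length $\ell$. Cover it by at most $1+\ell$ disjoint unit intervals. By Cauchy–Schwarz, at least $\frac12\{d^2/(1+\ell)-d\}$ pairs share an interval. Each such pair has $2v_{ij}^2\ge2e^2/(1+e)^4>1/16$. This gives the lower bound.

For the upper bound, every reference has $2\sum v_{ij}^2\le d^2/16$, which suffices when $\ell<1$. For $\ell\ge1$, take all $\tau_i=e^{-h}$ with $h=\ell/(d-1)$. Then

$$2\sum_{i<j}v_{ij}^2\le2d\sum_{k\ge1}e^{-2kh}\le d/h\le2d^2/(1+\ell).\qquad∎$$

## D PROOF OF THEOREM 3

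Besides invariance of domain, we use two published results.

**Fundamental classes (Borel & Haefliger, 1961).** A nonempty real-analytic set $Z$ of dimension $k$ has a nonzero fundamental class in Borel–Moore homology $H_k^{\rm BM}(Z;\mathbb Z/2)$. For $Z$ closed in $\mathbb R^d$, duality identifies this group with $H^{d-k}(\mathbb R^d,\mathbb R^d\setminus Z;\mathbb Z/2)$. Consequently, *if the zero set of a real-analytic map on $\mathbb R^d$ has a nonempty complement with trivial reduced mod-2 homology, then the zero set is empty.*

**Spaces without fixed vectors (de Seguins Pazzis, 2013, Theorem 4, over $\mathbb R$).** *Suppose a linear space of real $d\times d$ matrices has dimension $\binom d2$, and none of its elements fixes a nonzero vector. Then it is similar to a space consisting of all block upper triangular matrices with diagonal blocks in $R_b\,\mathrm{Skew}$. Here each $R_b$ is a fixed matrix with $x^\top R_bx\ne0$ for all $x\ne0$, and $\mathrm{Skew}$ denotes the skew matrices of the block's size.*

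### D.1 Reduction to a matrix space

The dimension of $\mathcal H_T$ is one more than that of the affine hull of $\{T_\mu\}$. The map $T$ is a continuous injection of a $(d+q)$-dimensional manifold, so invariance of domain gives the lower bound. The representations displayed in the theorem attain it.

Assume equality. The affine hull is closed and contains every constant map $m=\lim_{t\to0}T_{\mathcal N(m,tI)}$. It is therefore a linear space $\mathbb R^d\oplus V$, where $V$ consists of centered maps and has dimension $q$.

The coordinates of elements of $V$ span a finite-dimensional subspace of $L^2(\rho)$. Choose an orthonormal basis of it, of size $N$, beginning with the coordinates of $\xi=T_{\mathcal N(0,I)}$. This identifies $V$ with a subspace of $\mathbb R^{d\times N}$. The covariance of $M\in V$ is $\pi(M)=MM^\top$, and $\xi$ corresponds to $M_0=(I,0)$.

Let $V^\circ$ be the set of elements of rank $d$. The image of $T$ is connected, and it is open by invariance of domain. It is also closed in $\mathbb R^d\times V^\circ$, being defined there by $T_{\mathcal N(m,MM^\top)}=(m,M)$. Hence it equals $\mathbb R^d\times\Gamma$ for a connected component $\Gamma$ of $V^\circ$.

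The map $\pi:\Gamma\to\mathrm{Sym}_{++}$ is bijective. By Equation 5 it is an analytic diffeomorphism, and $T_{\mathcal N(m,\Sigma)}=(m,\pi^{-1}(\Sigma))$.

### D.2 Rank-one elements in every direction

**Lemma 1.** *For every unit $x\in\mathbb R^d$, there is $y\in\mathbb R^N$ with $xy^\top\in V$ and $x^\top M_0y=1$.*

*Proof.* Multiply $V$, $\Gamma$ and $M_0$ on the left by an orthogonal matrix so that $x=e_1$. For $M\in V$, write $a^\top$ for its first row and $M'$ for its remaining rows. Define

$$F=\{y:e_1y^\top\in V\},\qquad \mathcal S=\{M\in\Gamma:M'M'^\top=I_{d-1}\}.$$

On $\mathcal S$, let $R=I-M'^\top M'$ be the projection orthogonal to the remaining rows, and put $n(M)=Ra$. The matrix $\pi(M)$ has off-diagonal block $M'a$ and Schur complement $|n|^2$. Thus $(\log|n|^2,M'a)$ is an analytic diffeomorphism from $\mathcal S$ onto $\mathbb R^d$.

Let $P_F$ be the orthogonal projection onto $F$, and consider the analytic set

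$$Z=\{M\in\mathcal S:P_Fn(M)=0\}.$$

Since $n(M_0)=M_0^\top e_1$, it suffices to prove that $Z$ is empty.

*First, $|n|$ is bounded on $Z$.* The linear map $M\mapsto(I-P_F)a$ on $V$ vanishes when $M'=0$, so it factors through $M'$. Hence $|(I-P_F)a|\le c$ on $\mathcal S$ for some $c>0$. On $Z$,

$$|n|^2=\langle a,n\rangle=\langle(I-P_F)a,n\rangle\le c|n|.$$

The set $\mathcal S_+=\{M\in\mathcal S:|n|>c\}$ is therefore disjoint from $Z$. In the coordinates above it is an open half-space.

*Second, compact subsets of $\mathcal S\setminus Z$ can be moved into $\mathcal S_+$.* For $M\in\mathcal S\setminus Z$, put

$$y=P_Fn(M)\ne0,\qquad M_t=M+te_1y^\top\quad(t\ge0).$$

The remaining rows do not change, and

$$\langle y,n(M_t)\rangle=|y|^2+t|Ry|^2>0,\qquad |n(M_t)|^2\ge|n(M)|^2+2t|y|^2.$$

The first inequality shows that $M_t$ has rank $d$, so it stays in the component $\Gamma$. It also shows that $M_t\notin Z$. The second shows that any compact subset of $\mathcal S\setminus Z$ is carried into $\mathcal S_+$ in finite time.

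This homotopy is continuous, and $\mathcal S_+$ is contractible. Since cycles have compact support, $\mathcal S\setminus Z$ has trivial reduced homology. The Borel–Haefliger theorem gives $Z=\varnothing$. ∎

### D.3 Identification of the first $d$ columns

Write elements of $V$ as $(K,K')$, with $K$ square. The derivative $d\pi_{M_0}(K,K')=K+K^\top$ is injective. Hence

$$V=\{(K,\chi(K)):K\in W\},$$

where $W$ is a $q$-dimensional space containing $I$ and $\chi$ is linear with $\chi(I)=0$. By Lemma 1, for every $x\ne0$ there is $y\in\mathbb R^d$ such that

$$xy^\top\in W,\qquad x^\top y=1,\qquad\text{every column of }\chi(xy^\top)\text{ lies in }\mathbb Rx.\tag{10}$$

Let $W^\perp=\{A:\operatorname{tr}(AK)=0\text{ for all }K\in W\}$, which has dimension $\binom d2$. If $A\in W^\perp$ fixed some $x\ne0$, Equation 10 would give $0=\operatorname{tr}(Axy^\top)=1$. The theorem of de Seguins Pazzis therefore applies to $W^\perp$.

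Taking annihilators, $W$ is similar to the space of all block upper triangular $K$ for which each $K_{bb}R_b$ is symmetric. Since $I\in W$, each $R_b$ is symmetric, and hence definite. Thus $W$ consists of all maps that preserve a fixed flag and are self-adjoint on each successive quotient for a fixed inner product.

Choose a Euclidean orthonormal basis $Q$ whose terminal segments span the members of the flag. Within each block, choose it to diagonalize the corresponding inner product, with nonincreasing diagonal entries. Let $\tau_i$ be the successive ratios within blocks and zero between blocks. Then $W=V_\theta$ for $\theta=(Q,\tau)$.

### D.4 The remaining columns vanish

Work in the basis $Q$, with $D_b$ as in Appendix A. Let $\phi:W\to\mathbb R^d$ be one column of $\chi$. We show that $\phi(K)=K\zeta$ for some $\zeta\in\mathbb R^d$. Since $\phi(I)=0$, this will give $\phi=0$.

Decompose $W=\bigoplus_bW_b$ by block columns. Suppose the blocks of $\zeta$ before $b$ have been chosen so that the identity holds on $\bigoplus_{b'<b}W_{b'}$. Let $\mathcal E_b$ be the space of vectors that vanish before block $b$. For $x\in\mathcal E_b$, let $\hat x$ equal $D_bx_b$ in block $b$ and zero elsewhere. The matrices $x\hat x^\top$ span $W_b$.

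Suppose $x\in\mathcal E_b$ has $x_b\ne0$, and take $y$ from Equation 10. Block triangularity makes $y$ vanish after block $b$. Symmetry of $D_bx_by_b^\top$ makes $y_b$ proportional to $D_bx_b$. Hence $y=c\hat x+y'$, where $y'$ is supported before block $b$, and $c\ne0$ because $x^\top y=1$.

By induction, $\phi(xy'^\top)=(y'^\top\zeta)x$. It follows from Equation 10 that the quadratic map $g(x)=\phi(x\hat x^\top)$ satisfies $g(x)\in\mathbb Rx$. It also vanishes when $x_b=0$.

The polynomial identities $x_ig_j(x)=x_jg_i(x)$ imply that $g(x)=\lambda(x)x$ for a linear form $\lambda$ on $\mathcal E_b$. This is also immediate when $\dim\mathcal E_b=1$. Since $\lambda$ vanishes when $x_b=0$, we can choose $\zeta_b$ with $\lambda(x)=(D_bx_b)^\top\zeta_b$. Then $\phi(K)=K\zeta$ on a spanning set of $W_b$, which completes the induction.

Thus $\chi=0$ and $V=V_\theta$. All matrices in $V_\theta$ have real eigenvalues, and $\Gamma$ is a connected set of invertible matrices containing $I$. Their eigenvalues are therefore positive throughout $\Gamma$. Uniqueness in Proposition 1 gives $\pi^{-1}=L_\theta$. ∎

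## E FURTHER CONNECTIONS

**Triangular limits.** The matrices $L_\theta$ are the Gaussian block maps that arise in the work of Carlier et al. (2010) and Muzellec & Cuturi (2019). Baptista et al. (2024) quantify convergence of the map for a prescribed two-block degeneration. Modin (2016) relates the polar and Cholesky decompositions to transport and information geometry. The ratios $\tau_i$ are the usual corner coordinates of the maximal Satake compactification of positive definite matrices modulo scale (Satake, 1960). Proposition 1 assembles these familiar objects in the form needed for risk minimization.

**Large matrix spaces.** De Seguins Pazzis (2024) characterizes the spaces $V_\theta$ as the largest spaces of real matrices with real spectrum, and also works with the trace annihilator. We take that device and the algebraic classification from his papers. Theorem 3 assumes no spectral property. Lemma 1 derives the needed algebraic condition from continuity, and Appendix D.4 excludes nonlinear transport maps.

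**Unattained best approximations.** Best low-rank tensor approximations can fail to exist on sets of positive volume (de Silva & Lim, 2008). Theorem 1 shows an analogous failure for reference learning. Here all limiting models are explicit and keep the original number of regression coefficients.
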